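# Sharp Connectivity Thresholds for the Observability of Asynchronous Microphone Array Networks with Partial Hearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large network of microphone arrays, each sound reaches only some of the arrays, and the source seldom reports its own motion. We ask which hearing patterns allow the array poses, clock offsets, clock drifts and source positions to be recovered in 3D from directions and time differences of arrival alone. The sound speed, the time stamps and the data association are assumed known. The answer is governed by the partition connectivity $\lambda$ of the hearing pattern. If $\lambda\ge4$, then for every placement of the arrays at distinct points, the Fisher information matrix (FIM) is nonsingular for almost all event positions and times. If $\lambda<2$, it is always singular. Both constants are best possible. If $\lambda\ge5$, the noise-free solution is globally unique for almost every configuration. When each event is heard by two arrays, the answer is complete: generic observability is equivalent to $\lambda\ge4$, and almost-everywhere uniqueness to $\lambda>4$. With odometry, we characterize generic observability for every pattern. Without it, deciding observability in the window $2\le\lambda<4$ is at least as hard as deciding generic rigidity of graphs in 3D. The main proof deforms the calibration Jacobian into two copies of a matrix from the theory of Reed–Solomon codes.

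## I. INTRODUCTION

Distributed microphone arrays can localize and separate sound sources only after their relative poses and clocks have been calibrated. Many methods do this from direction of arrival (DOA) and time difference of arrival (TDOA) measurements of sounds at unknown positions [3], [4]. They all presuppose that the measurements determine the unknowns.

This question was studied through the FIM for a single array in [5]. He et al. [1] and Wang et al. [2] treated several asynchronous arrays in 3D. They gave a necessary rank condition, a sufficient rank condition and a list of unobservable cases. Their analysis is local, and it assumes that every array hears every event and that odometry supplies the displacements of the source. These assumptions fail for a network that covers a building and listens to ambient sounds. In such a network, no two arrays need share enough events to be calibrated against each other.

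Related results exist for sensors without orientation or DOA. El Badawy et al. [6] count degrees of freedom for unsynchronized microphones. Cros et al. [7] reduce local solvability of pseudorange networks with clock offsets to distance rigidity. Wen et al. [8] relate offsets and drifts in two-way ranging to planar bearing rigidity. For rigid bodies joined by generic bars, spanning-tree criteria are due to Tay [9] in the local case and to Connelly, Jordán and Whiteley [10] in the global case. These criteria do not apply here. The constraints produced by one sound all act at the same point, their directions are dictated by the array positions, and they involve the clocks.

In this paper we allow arbitrary hearing patterns and remove the odometry. Our main result (Theorem 1) is that partition connectivity four guarantees observability for almost all events, however the arrays are placed at distinct points. Grids, ceilings and straight lines are all admissible. Theorem 2 passes from local observability to global uniqueness for almost every configuration. Theorem 3 makes both conditions exact for events heard by two arrays. Theorem 4 shows that odometry lowers the threshold from four to two, provided each non-reference array hears three events. Theorems 5 and 6 describe the obstructions.

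The proof of Theorem 1 uses a theorem on Reed–Solomon codes [12], [13], and the new step is the reduction to it. The idea of deleting one element to obtain uniqueness follows Tanigawa's work on bar frameworks [11]. All proofs are in the Appendix.

**Notation.** Vectors and matrices are bold, and $[\mathbf a;\mathbf b]$ stacks $\mathbf a$ on $\mathbf b$. Dot and cross products are extended bilinearly to $\mathbb C^3$, and $\imath=\sqrt{-1}$. A dot over a variable denotes a first-order perturbation. "Almost every" refers to Lebesgue measure.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Calibration with Partial Hearing

There are $N\ge2$ static arrays. Array $i$ has position $\mathbf p_i\in\mathbb R^3$, orientation $\mathbf R_i\in SO(3)$, clock offset $\tau_i$ and clock drift $\delta_i$. Array 1 is the reference, so $\mathbf p_1=\mathbf 0$, $\mathbf R_1=\mathbf I$ and $\tau_1=\delta_1=0$.

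There are $K$ sound events. Event $k$ has an unknown position $\mathbf s^k$ and a known time stamp $t_k$. It is heard by a known set $H_k\subseteq\{1,\dots,N\}$ of at least two arrays, none of which is located at $\mathbf s^k$. The list $(H_1,\dots,H_K)$ is the *hearing pattern*. It is *pairwise* if every $H_k$ has two elements, and we then view it as a multigraph on the arrays.

Choose units in which the sound speed is 1, and put
$$d_i^k=\|\mathbf s^k-\mathbf p_i\|,\qquad \mathbf u_i^k=(\mathbf s^k-\mathbf p_i)/d_i^k .$$
For $i,j\in H_k$, the DOA and TDOA measurements are
$$\boldsymbol\theta_i^k=\mathbf R_i^{\mathrm T}\mathbf u_i^k,\tag{1}$$
$$T_{ji}^k=d_j^k-d_i^k+(\tau_j-\tau_i)+t_k(\delta_j-\delta_i).\tag{2}$$
This is the sensor model of [1], [2]. The Jacobian analyzed there omits the DOA of the reference array, whereas we keep it. Unless odometry is mentioned, the increments $\mathbf s^{k+1}-\mathbf s^k$ are *not* measured, so the events may come from different sources.

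Let $\mathbf x$ collect the unknown array parameters and event positions, and let $\mathbf t=[t_1;\dots;t_K]$. We call $(\mathbf x,\mathbf t)$ a *configuration*. The configurations form a connected analytic manifold.

### B. The Corresponding FIM and Problem Statement

Let $\mathbf g(\mathbf x,\mathbf t)$ stack the measurements, with the TDOAs of event $k$ taken relative to the first array of $H_k$. Let $\mathbf J=\partial\mathbf g/\partial\mathbf x$, with rotations perturbed by angular velocities. Under additive Gaussian noise of covariance $\mathbf W>0$, the FIM is $\mathbf J^{\mathrm T}\mathbf W^{-1}\mathbf J$. It is nonsingular exactly when $\mathbf J$ has full column rank.

A pattern is *observable* if the FIM is nonsingular at some configuration. By analyticity it is then nonsingular at almost every configuration. A pattern is *uniquely identifiable* if, for almost every $(\mathbf x,\mathbf t)$, the equation $\mathbf g(\mathbf x',\mathbf t)=\mathbf g(\mathbf x,\mathbf t)$ has no solution other than $\mathbf x'=\mathbf x$.

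*Problem:* Decide from the hearing pattern whether it is observable, and whether it is uniquely identifiable.

For a partition $\mathcal P$ of the arrays, let $m_k(\mathcal P)$ be the number of parts that meet $H_k$. The *(weak) partition connectivity* of the pattern is
$$\lambda=\min_{|\mathcal P|\ge2}\ \frac{\sum_{k=1}^K\big(m_k(\mathcal P)-1\big)}{|\mathcal P|-1}.\tag{3}$$
If all arrays hear all events, then $\lambda=K$. For a pairwise pattern and an integer $q$, the theorem of Tutte and Nash-Williams [15] says that $\lambda\ge q$ if and only if the multigraph has $q$ edge-disjoint spanning trees.

We use the following known result.

**Lemma 1** ([12], [13]). *Let $q\ge1$ be an integer and let $\lambda\ge q$. For all $(\alpha_1,\dots,\alpha_K)\in\mathbb C^K$ outside the zero set of some nonzero polynomial, the following holds. If polynomials $f_1,\dots,f_N$ of degree less than $q$ satisfy $f_i(\alpha_k)=f_j(\alpha_k)$ for all $k$ and all $i,j\in H_k$, then $f_1=\dots=f_N$.*

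In [13] this is the statement that the reduced intersection matrix of a $q$-weakly-partition-connected hypergraph has full column rank. It is given there over finite fields. The entries are integer polynomials, so a minor that is nonzero modulo a prime is also nonzero over $\mathbb C$. The result rests on the GM-MDS theorem [14], and the case $q=2$ goes back to Whiteley [16].

## III. MAIN RESULTS

### A. Conditions for Observability and Uniqueness

Describe a perturbation of array $i$ by $\boldsymbol\xi_i=[\mathbf v_i;\boldsymbol\omega_i;\dot\tau_i;\dot\delta_i]\in\mathbb R^8$, with $\boldsymbol\xi_1=\mathbf 0$. It consists of a rigid velocity field and a clock error,
$$\mathbf V_i(\mathbf y)=\mathbf v_i+\boldsymbol\omega_i\times\mathbf y,\qquad c_i(t)=\dot\tau_i+t\dot\delta_i .$$
The array moves with velocity $\mathbf V_i(\mathbf p_i)$ and turns with angular velocity $\boldsymbol\omega_i$.

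**Proposition.** *A perturbation lies in the null space of $\mathbf J$ if and only if there are scalars $e_k$ such that*
$$\dot{\mathbf s}^k=\mathbf V_i(\mathbf s^k)+\big(e_k-c_i(t_k)\big)\mathbf u_i^k\qquad\text{for all }k\text{ and }i\in H_k.\tag{4}$$
*Suppose that no event is collinear with two arrays that hear it. For $i,j\in H_k$, write $\mathbf V=\mathbf V_j-\mathbf V_i$ and $c=c_j-c_i$. Then (4) implies*
$$\big((\mathbf p_j-\mathbf p_i)\times(\mathbf s^k-\mathbf p_i)\big)\cdot\mathbf V(\mathbf s^k)=0,\tag{5}$$
$$\frac{\mathbf u_i^k+\mathbf u_j^k}{1+\mathbf u_i^k\cdot\mathbf u_j^k}\cdot\mathbf V(\mathbf s^k)-c(t_k)=0.\tag{6}$$
*Let $\mathbf F$ be the matrix of (5)–(6) in the unknowns $\boldsymbol\xi_2,\dots,\boldsymbol\xi_N$, where $i$ is the first array of $H_k$ and $j$ runs over the others. If $\mathbf F$ has full column rank, so does $\mathbf J$. For pairwise patterns, forgetting the $\dot{\mathbf s}^k$ is an isomorphism between the null spaces of $\mathbf J$ and $\mathbf F$.*

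**Theorem 1.** *Let the hearing pattern satisfy $\lambda\ge4$. Fix any distinct array positions, and any orientations, offsets and drifts. Then the FIM is nonsingular for almost all event positions and time stamps.*

Call an event *dispensable* if the pattern is observable without it.

**Theorem 2.** *If the hearing sets of the dispensable events connect all the arrays, the pattern is uniquely identifiable. In particular, every pattern with $\lambda\ge5$ is uniquely identifiable.*

**Theorem 3.** *Let the pattern be pairwise.*

*(i) It is observable if and only if $\lambda\ge4$, that is, if and only if its multigraph has four edge-disjoint spanning trees.*

*(ii) It is uniquely identifiable if and only if $\lambda>4$, that is, if and only if four such trees remain after the deletion of any one event. If $\lambda=4$, there is a nonempty open set of configurations that have a second solution.*

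The second solution in (ii) is physical: it is real, and all its source distances are positive.

**Theorem 4.** *Suppose that the increments $\mathbf s^{k+1}-\mathbf s^k$ are also measured in the reference frame. Then a pattern is observable if and only if $\lambda\ge2$ and every array other than the reference hears at least three events.*

### B. Special Cases When Observability Is Impossible

**Theorem 5.** *With or without odometry, the FIM is singular for all array and event positions if one of the following holds.*

*(i) $\lambda<2$.*

*(ii) Some array other than the reference hears at most two events.*

*(iii) The pattern is pairwise, and there are numbers $a_1,\dots,a_N$, not all equal, such that $t_k=a_i+a_j$ whenever $H_k=\{i,j\}$.*

Between the two thresholds there are also geometric obstructions. Place the vertices of a graph $G$ with at least three vertices in $\mathbb R^3$. An *infinitesimal motion* is an assignment of velocities that preserves all edge lengths to first order. The graph is *generically rigid* if, for almost every placement, these motions form a space of dimension six. Counting constraints is well known not to characterize this property.

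**Theorem 6.** *From any simple graph $G$ with at least three vertices and no isolated vertex, one can construct a hearing pattern of size linear in that of $G$, with $2\le\lambda\le3$, which is observable without odometry if and only if $G$ is generically rigid in $\mathbb R^3$.*

## IV. EXAMPLES

The examples below follow from the theorems, and none uses odometry.

### A. Observable Cases

(i) If all arrays hear all events, four events give observability and five give unique identifiability, for every $N$.

(ii) Give each pair of arrays one event. A partition into $r$ parts is crossed by at least $(r-1)(N-r/2)$ events, so $\lambda=N/2$. For $N=8$ the network is observable, although no smaller group of two or more arrays is observable on its own. For $N=9$ it is uniquely identifiable.

(iii) Suppose that every split of the arrays into two groups is crossed by at least eight events. Since $m-1\ge m/2$ for $m\ge2$, the numerator of (3) is at least $4|\mathcal P|$, so the pattern is observable. With nine events across every split, every event is dispensable and the pattern is uniquely identifiable.

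(iv) The constant 2 in Theorem 5 cannot be increased. Take four pairs of arrays, each with four private events. For every two pairs, add one event heard by their four arrays. The partition into pairs shows that $\lambda\le2$. By Theorem 1 and (4), each pair moves rigidly with its three shared events and has one clock error. The four triangles of shared events form the edges of an octahedron, which is generically rigid [17]. The four clock errors agree by Lemma 1 with $q=2$. Hence the pattern is observable, and $\lambda=2$.

### B. Unobservable Cases

(i) The constant 4 in Theorem 1 cannot be decreased. Let a hub share three pairwise events with each of $n\ge3$ other arrays, and join these $n$ arrays in a path by single events. Consider a partition with $r$ parts besides that of the hub. It is crossed by at least $4r$ events if the hub is not alone, and by at least $3n+r-1$ if it is. Thus $\lambda=4-1/n$, and the pattern is unobservable by Theorem 3. Closing the path into a cycle gives $\lambda=4$, so the pattern becomes observable but not uniquely identifiable. Any further pairwise event makes it uniquely identifiable.

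(ii) Seven events across every split do not suffice. The complete bipartite pattern on $7+7$ arrays has this property, but its 49 events are fewer than the 52 needed for four spanning trees.

(iii) The time stamps in Theorem 1 cannot be arbitrary. In Example A(ii), give the pair $\{i,j\}$ the time stamp $(2^i+2^j)\Delta$. These are distinct multiples of one period $\Delta$. By Theorem 5(iii), the FIM is singular however large $\lambda=N/2$ is.

## V. CONCLUSION

For asynchronous arrays in 3D, partition connectivity two is necessary for observability. Connectivity four is sufficient without odometry, for every placement at distinct points and almost all events. Connectivity five gives global uniqueness for almost every configuration. For pairwise patterns, generic observability and uniqueness are characterized exactly.

We have not characterized observability for general patterns with $2\le\lambda<4$, and Theorem 6 shows that any characterization must include generic rigidity in 3D. We also leave open whether $\lambda>4$ implies unique identifiability for all patterns that are not pairwise. The results concern identifiability and do not bound the condition number of the FIM.

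## APPENDIX

### Proof of the Proposition

The perturbation of $\mathbf R_i^{\mathrm T}(\mathbf s^k-\mathbf p_i)=d_i^k\boldsymbol\theta_i^k$ is $\mathbf R_i^{\mathrm T}(\dot{\mathbf s}^k-\mathbf V_i(\mathbf s^k))$. So the DOA is stationary exactly when $\dot{\mathbf s}^k-\mathbf V_i(\mathbf s^k)=\dot d_i^k\mathbf u_i^k$. The TDOAs are stationary exactly when $\dot d_i^k+c_i(t_k)$ has a common value $e_k$ for $i\in H_k$. This gives (4).

Subtracting (4) for $i$ from (4) for $j$ gives
$$\mathbf V(\mathbf s^k)-c(t_k)\mathbf u_j^k=\big(e_k-c_i(t_k)\big)(\mathbf u_i^k-\mathbf u_j^k).\tag{7}$$
The vectors $\mathbf u_i^k\times\mathbf u_j^k$ and $\mathbf u_i^k+\mathbf u_j^k$ span the orthogonal complement of $\mathbf u_i^k-\mathbf u_j^k$. Hence (7) can be solved for $e_k$ exactly when (5) and (6) hold. In that case $e_k$ is unique, and (4) then determines $\dot{\mathbf s}^k$. Both claims about $\mathbf F$ follow. ∎

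### Proof of Theorem 1

The entries of $\mathbf F$ are analytic in the events on the connected set where no event is collinear with two of its arrays. So it suffices to find one choice of events for which $\mathbf F$ has full column rank.

We pass to three successive limits, rescaling rows and unknowns each time. These rescalings preserve rank. If a limit matrix has full column rank, so does every matrix close to it. It therefore suffices to show that the last limit has full column rank.

Each row acts on a difference $\boldsymbol\xi_j-\boldsymbol\xi_i$, and the same change of unknowns is made for every array. We therefore write this difference as $[\mathbf v;\boldsymbol\omega;\dot\tau;\dot\delta]$ and put $\mathbf b=\mathbf p_j-\mathbf p_i\ne\mathbf 0$. Choose right-handed orthonormal axes such that no baseline $\mathbf b$ is parallel to the third axis.

*Step 1: distant sources.* Put $\mathbf s^k=\rho_k\mathbf u_k/\eta$, where $\rho_k>0$ and $\mathbf u_k$ is a unit vector parallel to no baseline. Substitute $\eta\boldsymbol\omega$ for $\boldsymbol\omega$, so that $\mathbf V(\mathbf s^k)=\mathbf v+\rho_k\boldsymbol\omega\times\mathbf u_k$. Multiply (5) by $\eta/\rho_k$. As $\eta\downarrow0$, the two rows tend to
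$$\mathbf b\cdot\Big(\mathbf u_k\times\mathbf v+\rho_k\big(\boldsymbol\omega-(\mathbf u_k\cdot\boldsymbol\omega)\mathbf u_k\big)\Big),\qquad \mathbf u_k\cdot\mathbf v-\dot\tau-t_k\dot\delta.\tag{8}$$

The minors of (8) are polynomials in $(\mathbf u_k,\rho_k,t_k)$. A polynomial that vanishes on the real unit sphere is divisible by $\mathbf u\cdot\mathbf u-1$, so it also vanishes on the complex sphere. Apply this one event at a time. It shows that if (8) has full column rank for some *complex* parameters with $\mathbf u_k\cdot\mathbf u_k=1$, then it has full column rank for almost all real ones.

*Step 2: directions near the isotropic cone.* Define
$$\mathbf n(z)=[\,1-z^2;\ \imath(1+z^2);\ 2z\,].$$
Direct calculation gives
$$\mathbf n\cdot\mathbf n=0,\qquad \mathbf n\times\mathbf n'=2\imath\,\mathbf n.\tag{9}$$
Fix complex numbers $z_k$, $\beta_k$ and $\mu_k\ne0$. Write $\mathbf n_k=\mathbf n(z_k)$, and let $\mathbf m_k$ be the multiple of its complex conjugate for which $2\,\mathbf n_k\cdot\mathbf m_k=1$. For $\gamma\ne0$, put
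$$\mathbf u_k=\frac{\mathbf n_k}{\gamma\mu_k}+\gamma\mu_k\mathbf m_k,\qquad \rho_k=\gamma\mu_k\beta_k .$$
Since $\mathbf m_k\cdot\mathbf m_k=0$, we have $\mathbf u_k\cdot\mathbf u_k=1$. Multiply both rows of (8) by $\gamma\mu_k$, and use the unknowns $\hat\tau=\gamma\dot\tau$ and $\hat\delta=\gamma\dot\delta$. As $\gamma\to0$, the rows tend to
$$\mathbf b\cdot\big(\mathbf n_k\times\mathbf v-\beta_k(\mathbf n_k\cdot\boldsymbol\omega)\mathbf n_k\big),\qquad \mathbf n_k\cdot\mathbf v-\mu_k(\hat\tau+t_k\hat\delta).\tag{10}$$

*Step 3: removing the baselines.* By (9),
$$2\imath\,\mathbf n\times\mathbf v=(\mathbf n\times\mathbf n')\times\mathbf v=(\mathbf n\cdot\mathbf v)\mathbf n'-(\mathbf n'\cdot\mathbf v)\mathbf n .$$
Our choice of axes gives $\mathbf b\cdot\mathbf n(0)=b_1+\imath b_2\ne0$. For small $z_k$ we may thus multiply the first row of (10) by $-2\imath/(\mathbf b\cdot\mathbf n_k)$. With $\mathbf n_k'=\mathbf n'(z_k)$, it becomes
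$$\mathbf n_k'\cdot\mathbf v+2\imath\beta_k\,\mathbf n_k\cdot\boldsymbol\omega-\frac{\mathbf b\cdot\mathbf n_k'}{\mathbf b\cdot\mathbf n_k}\,\mathbf n_k\cdot\mathbf v.\tag{11}$$

Take nonzero $\alpha_1,\dots,\alpha_K$ for which Lemma 1 holds with $q=4$. For $\varepsilon\neq0$, set
$$z_k=\varepsilon\alpha_k,\qquad \beta_k=\frac{\alpha_k}{2\imath\varepsilon},\qquad \mu_k=\alpha_k,\qquad t_k=\alpha_k^2 .$$
The components of $\mathbf n$ form a basis of the polynomials of degree at most two. We may therefore replace the unknowns $\mathbf v$ and $\boldsymbol\omega$ by the coefficients of
$$P(\alpha)=\mathbf n(\varepsilon\alpha)\cdot\mathbf v,\qquad Q(\alpha)=\mathbf n(\varepsilon\alpha)\cdot\boldsymbol\omega .$$
Multiplied by $\varepsilon$, the row (11) equals $P'(\alpha_k)+\alpha_kQ(\alpha_k)+O(\varepsilon)P(\alpha_k)$. As $\varepsilon\to0$, the two rows therefore tend to $f(\alpha_k)$ and $g(\alpha_k)$, where
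$$f=P'+\alpha Q,\qquad g=P-\alpha\hat\tau-\alpha^3\hat\delta .$$
The baselines no longer appear.

*Step 4: the limit has full rank.* In terms of coefficients,
$$f=P_1+(2P_2+Q_0)\alpha+Q_1\alpha^2+Q_2\alpha^3,$$
$$g=P_0+(P_1-\hat\tau)\alpha+P_2\alpha^2-\hat\delta\alpha^3 .$$
So the eight unknowns of array $i$ correspond bijectively to a pair $(f_i,g_i)$ of polynomials of degree less than four. The limit equations say that $f_i(\alpha_k)$ and $g_i(\alpha_k)$ are constant over $i\in H_k$. Since $f_1=g_1=0$, Lemma 1 gives $f_i=g_i=0$ for all $i$. ∎

### Proof of Theorem 2

The *relative parameters* of arrays $i$ and $j$ are
$$(\mathbf p,\mathbf R,\tau,\delta)=\big(\mathbf R_i^{\mathrm T}(\mathbf p_j-\mathbf p_i),\ \mathbf R_i^{\mathrm T}\mathbf R_j,\ \tau_j-\tau_i,\ \delta_j-\delta_i\big).$$

*Step 1: a generic event rejects a wrong candidate.* Fix true relative parameters with $\mathbf p\ne\mathbf 0$, and a different candidate $(\mathbf p',\mathbf R',\tau',\delta')$. Work in the frame of array $i$. Consider the events $(\mathbf s,t)$ whose two DOAs and TDOA the candidate can reproduce with some position $\mathbf s'$. We claim that they form a null set.

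The set is semialgebraic, so if it is not null it contains an open set. Put $\mathbf Q=\mathbf R'\mathbf R^{\mathrm T}$. On that open set, $\mathbf s'$ is a positive multiple of $\mathbf s$, and $\mathbf s'-\mathbf p'$ is a positive multiple of $\mathbf Q(\mathbf s-\mathbf p)$.

If $\mathbf p'=\mathbf 0$, the polynomial $\mathbf s\times\mathbf Q(\mathbf s-\mathbf p)$ vanishes identically, and its linear part gives $\mathbf p=\mathbf 0$. Hence $\mathbf p'\ne\mathbf 0$. The polynomial $\det[\mathbf p',\mathbf s,\mathbf Q(\mathbf s-\mathbf p)]$ vanishes identically, so
$$\det[\mathbf p',\mathbf s,\mathbf Q\mathbf s]\equiv0,\qquad \det[\mathbf p',\mathbf s,\mathbf Q\mathbf p]\equiv0 .$$
Polarizing the first identity and using the second gives $\det[\mathbf p',\mathbf p,\mathbf Q\mathbf s]\equiv0$. Thus $\mathbf p'=\mu\mathbf p$ for some $\mu\ne0$. The second identity then gives $\mathbf Q\mathbf p=\pm\mathbf p$.

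By the first identity, every vector of the plane orthogonal to $\mathbf p$ is an eigenvector of $\mathbf Q$, so $\mathbf Q=\pm\mathbf I$ on that plane. The minus sign is impossible, because $\mathbf s'$ and $\mathbf s'-\mathbf p'$ have the same component in that plane. Since $\det\mathbf Q=1$, we get $\mathbf Q=\mathbf I$, and then $\mathbf s'=\mu\mathbf s$ with $\mu>0$.

The TDOA equation now reads
$$(1-\mu)\big(\|\mathbf s-\mathbf p\|-\|\mathbf s\|\big)+(\tau-\tau')+t(\delta-\delta')=0$$
on an open set. This forces $\mu=1$, $\tau'=\tau$ and $\delta'=\delta$, a contradiction.

*Step 2: finitely many candidates.* Let event $k$ be dispensable. Let $\Phi(\mathbf x,\mathbf t)=(\mathbf g(\mathbf x,\mathbf t),\mathbf t)$ be the map of the pattern without it, and let $D$ be the dimension of its domain. This map is semialgebraic, and it is an immersion outside a semialgebraic set $Z$ of dimension less than $D$.

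Outside $Z$ its fibers are discrete and semialgebraic, hence finite. Semialgebraic maps do not increase dimension, and those with finite fibers preserve it [18]. So $\Phi^{-1}(\Phi(Z))$ has dimension less than $D$. Consequently, for almost every configuration, the events other than $k$ leave only finitely many candidates for the array parameters.

*Step 3: conclusion.* These candidates do not depend on $(\mathbf s^k,t_k)$. By Step 1 and Fubini's theorem, for almost every configuration, every solution has the true relative parameters for all $i,j\in H_k$. The dispensable events connect the arrays and array 1 is fixed, so all array parameters are correct. Each event is then the intersection of two nonparallel DOA rays.

Finally, deleting an event lowers the numerator of (3) by at most $|\mathcal P|-1$. If $\lambda\ge5$, Theorem 1 therefore shows that every event is dispensable. ∎

### Proof of Theorem 3

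If $\lambda\ge4$, Theorem 1 applies. If $\lambda<4$, some partition into $q+1$ parts is crossed by fewer than $4q$ events. Take $\boldsymbol\xi_i$ constant on each part and zero on the part of array 1. Then (5)–(6) are fewer than $8q$ nontrivial equations in $8q$ unknowns. By the Proposition, $\mathbf J$ is rank deficient on a dense set, and hence everywhere. This proves (i). By the constant rank theorem, such a pattern is not uniquely identifiable either.

If $\lambda>4$, every partition into $q+1$ parts is crossed by at least $4q+1$ events. So every event is dispensable, and Theorem 2 applies.

It remains to treat $\lambda=4$. Take a partition into $q+1\ge2$ parts crossed by exactly $4q$ events. After the parts are contracted, these crossing events split into four spanning trees.

Let each part other than that of array 1 undergo a rigid motion, together with its internal events, and a common change of offset and drift. This leaves the internal measurements unchanged. Each crossing event has two DOAs and one TDOA. Thus the $8q$ parameters of the parts and the $12q$ coordinates of the crossing events are mapped to a measurement manifold of dimension $20q$. Call this the *square map*.

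It suffices to find two distinct regular points at which the square map has the same value. The inverse function theorem, with the internal geometry and the time stamps as parameters, then gives a second solution for every configuration near the first point.

*Step 1: a surface of solutions.* Put the arrays at distinct points of the third axis, with all $\mathbf R_i=\mathbf I$. As in the usual proof of Tay's theorem, we give all events of one tree the same parameters. For tree $m$ these are the position $\rho_m\mathbf u_m/\eta$ and the time $t_m$. In the limit (8), the rows of such an event are, up to scale, two functionals on $\mathbb R^8$ that depend only on $m$.

By the proof of Theorem 1 with $N=2$ and $K=4$, the eight functionals are independent for almost every choice. Hence $\mathbb R^8=L_1\oplus\dots\oplus L_4$, where $L_m$ is the plane annihilated by the functionals of the other three trees.

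For almost every choice, the component $\boldsymbol\omega$ is injective on each $L_m$. Indeed, if $\boldsymbol\omega=\mathbf 0$, the first rows of (8) for two trees force $\mathbf v$ onto the third axis. The second rows for three trees then force $v_3=\dot\tau=\dot\delta=0$.

The component $\dot\delta$ is nonzero on some $L_m$. Pick an event $k_0$ of that tree, heard by arrays $i$ and $j$. Deleting it splits the tree in two. The limit rows of the remaining crossing events are therefore independent, and $\boldsymbol\xi_j-\boldsymbol\xi_i$ maps their two-dimensional solution space onto $L_m$.

Fix a small $\eta>0$. By continuity and the Proposition, the measurements of the crossing events other than $k_0$ define a submersion. Its level set near the chosen point $\phi_0$ is an analytic disc $\Sigma$. The relative parameters $(\mathbf p,\mathbf R,\tau,\delta)$ of $i$ and $j$ are analytic on $\Sigma$, with $\mathbf p\ne\mathbf 0$ and $\mathbf R(\phi_0)=\mathbf I$. On the tangent plane at $\phi_0$, the relative angular velocity $\boldsymbol\omega$ is injective and $d\delta\ne0$.

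*Step 2: the equations of the last event.* Let $\mathbf u$ and $\mathbf w$ be the DOAs of event $k_0$ at arrays $i$ and $j$. Then $\mathbf p=d_i\mathbf u-d_j\mathbf R\mathbf w$. Hence
$$E:=\det[\mathbf p,\mathbf u,\mathbf R\mathbf w]=0,\qquad T_{ji}=h+t\delta,\qquad h:=\tau-\frac{\mathbf p\cdot(\mathbf u+\mathbf R\mathbf w)}{1+\mathbf u\cdot\mathbf R\mathbf w}.\tag{12}$$
In coordinates on $\Sigma$, with $\mathbf u$ and $\mathbf w$ fixed, let $X=(\partial_2E)\partial_1-(\partial_1E)\partial_2$. Define
$$\kappa=(X\delta)\big((X\delta)(X^2h)-(Xh)(X^2\delta)\big).$$
At a point with $E=0$, we have $\kappa\ne0$ exactly when $\{E=0\}$ is a regular level curve with local parameter $\delta$ and $d^2h/d\delta^2\ne0$ along it.

Consider all triples $(\phi,\mathbf u,\mathbf w)$ with $E=0$ and $\mathbf R\mathbf w\ne-\mathbf u$. They have an analytic parametrization by $\phi\in\Sigma$, the azimuth of a plane through $\mathbf p$, and the angles $\psi,\psi'$ from $\mathbf p$ to $\mathbf u,\mathbf R\mathbf w$ in that plane, with $|\psi-\psi'|<\pi$. This parameter domain is connected. The triples with $0<\psi<\psi'<\pi$ come from actual sources and form an open subset. So if $\kappa$ is nonzero anywhere in the domain, it is nonzero for an actual source.

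*Step 3: $\kappa$ is not identically zero.* Take $\mathbf w=-\mathbf u$. At $\phi_0$ we have $E=0$ and $dE=-\mathbf p^\perp\cdot\boldsymbol\omega$, where $\mathbf p^\perp=\mathbf p-(\mathbf p\cdot\mathbf u)\mathbf u$.

Let $\boldsymbol\omega_0\ne\mathbf 0$ be the angular velocity of a nonzero tangent vector with $d\delta=0$. Choose $\mathbf u$ outside the plane $\boldsymbol\omega(T_{\phi_0}\Sigma)$ and such that $\mathbf p^\perp\cdot\boldsymbol\omega_0\ne0$. Almost every $\mathbf u$ qualifies. Then $\{E=0\}$ is a regular curve through $\phi_0$, with parameter $\ell=\delta-\delta(\phi_0)$. Along it,
$$\mathbf u+\mathbf R\mathbf w=-\ell\,\boldsymbol\omega\times\mathbf u+O(\ell^2),$$
where $\boldsymbol\omega$ is the angular velocity of its tangent at $\phi_0$.

The vectors $\boldsymbol\omega$ and $\mathbf u$ are independent and both orthogonal to $\mathbf p^\perp$. So $\boldsymbol\omega\times\mathbf u$ is a nonzero multiple of $\mathbf p^\perp$. Since $1+\mathbf u\cdot\mathbf R\mathbf w=\|\mathbf u+\mathbf R\mathbf w\|^2/2$, the function $h$ has a simple pole at $\ell=0$. Hence $\kappa\ne0$ for small $\ell\ne0$.

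*Step 4: two solutions.* Take an actual source with $\kappa\ne0$, and give it the time stamp $t=-dh/d\delta$. Then $h+t\delta$ has a nondegenerate critical point on the curve $\{E=0\}$. It therefore takes the same value at two distinct nearby points, with nonzero derivative at both. At both points the DOA rays meet at positive distances, so the square map has the same value there.

At either point, a null vector of the square map has a component tangent to $\Sigma$ and a component moving event $k_0$. By (12), the first annihilates $dE$ and $d(h+t\delta)$, so it is zero. The two DOAs then force the second to be zero. Both points are regular. ∎

### An Array That Hears Three Events

**Lemma 2.** *For almost every array position and almost every three events, the following holds. Prescribe $(\dot{\mathbf s}^k,e_k)$ for $k=1,2,3$. Let $\mathbf e=[e_1;e_2;e_3]$, and let $\mathbf l$ have the three entries $l_{ab}=(\mathbf s^a-\mathbf s^b)\cdot(\dot{\mathbf s}^a-\dot{\mathbf s}^b)$. The equations (4) of this array have at most one solution $\boldsymbol\xi$. They have one exactly when*
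$$\boldsymbol\sigma\cdot\mathbf e=\boldsymbol\sigma'\cdot\mathbf l,\tag{13}$$
*where $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ depend only on the configuration and have no zero entry. If all $\dot{\mathbf s}^k$ vanish, any solution has $\mathbf V=\mathbf 0$ and $c(t_k)=e_k$.*

*Proof.* Put $r_k=e_k-c(t_k)$. Then (4) says that $\mathbf V(\mathbf s^k)=\dot{\mathbf s}^k-r_k\mathbf u^k$. Velocities at the vertices of a nondegenerate triangle extend to a rigid field exactly when they preserve the side lengths, and the extension is unique. Here this condition is $\mathbf G\mathbf r=\mathbf l$, where
$$(\mathbf G\mathbf r)_{ab}=(\mathbf s^a-\mathbf s^b)\cdot(r_a\mathbf u^a-r_b\mathbf u^b).$$
If the array is at the origin and the events are the standard basis vectors, then $(\mathbf G\mathbf r)_{ab}=r_a+r_b$. So $\mathbf G$ is invertible almost everywhere.

For distinct times, an affine function $c$ with $c(t_k)=e_k-r_k$ is unique. It exists exactly when $\boldsymbol\sigma\cdot(\mathbf e-\mathbf r)=0$, where $\boldsymbol\sigma=[t_2-t_3;\,t_3-t_1;\,t_1-t_2]$. This is (13) with $\boldsymbol\sigma'=\mathbf G^{-\mathrm T}\boldsymbol\sigma$. In the example above, $\boldsymbol\sigma'$ is a permutation of $-\boldsymbol\sigma$, so its entries are nonzero almost everywhere. Finally, $\mathbf l=\mathbf 0$ gives $\mathbf r=\mathbf 0$, which yields the last claim. ∎

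### Proof of Theorem 4

Necessity is Theorem 5(i)–(ii). For sufficiency, take a generic configuration and a null vector.

Odometry makes all $\dot{\mathbf s}^k$ equal. Since $\lambda\ge2$, array 1 hears at least two events. By (4), the common value of $\dot{\mathbf s}^k$ is parallel to two independent directions, so it is zero. Lemma 2 now gives $\mathbf V_i=\mathbf 0$ for $i\ge2$. Then (4) reduces to $c_i(t_k)=e_k$ for $i\in H_k$. Lemma 1 with $q=2$ and $\alpha_k=t_k$ gives $c_i=c_1=0$. ∎

### Proof of Theorem 5

In each case we construct a null vector with all $\dot{\mathbf s}^k=\mathbf 0$, so odometry is irrelevant.

(i) Take a partition for which the ratio in (3) is below 2. Set all $\mathbf V_i=\mathbf 0$. Let $c_i$ be the same within each part, and zero on the part of array 1. Requiring $c_i(t_k)$ to be constant on each $H_k$ imposes $\sum_k(m_k-1)$ equations on $2(|\mathcal P|-1)$ unknowns. So there is a nonzero solution.

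(ii) Perturb only that array, and set all $e_k=0$. Then (4) imposes at most six equations on eight unknowns.

(iii) The affine functions $a_i^2-a_it$ and $a_j^2-a_jt$ agree at $t=a_i+a_j$. Take $\mathbf V_i=\mathbf 0$ and $c_i(t)=(a_i^2-a_1^2)-(a_i-a_1)t$. ∎

### Proof of Theorem 6

Introduce one event, called a *joint*, for each vertex of $G$, and fix two joints $o$ and $o'$. Add the following arrays.

1. For each edge $ab$, add two arrays that hear $a$, $b$ and four new events.
2. For each joint $a\ne o,o'$, add one array that hears $a$, $o$ and $o'$.
3. For each edge $ab$, add one array that hears $a$, some joint $w\ne a,b$, and one new event $y$ of that edge.

Take a generic configuration, and let $\mathcal K$ be the solution space of (4) without the restriction $\boldsymbol\xi_1=\mathbf 0$. It contains the eight-dimensional space in which all $\boldsymbol\xi_i$ are equal. The pattern is observable exactly when $\dim\mathcal K=8$.

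By Theorem 1 with $N=2$, the two arrays of an edge $ab$ have the same $\boldsymbol\xi$. Their equations (4) then say that $\dot{\mathbf s}^k=\mathbf V(\mathbf s^k)$ and $e_k=c(t_k)$ for each of their six events. In particular, the joint velocities form an infinitesimal motion of $G$.

Conversely, prescribe such a motion together with $e_o$ and $e_{o'}$. We show that these data extend uniquely to an element of $\mathcal K$.

- By Lemma 2, the arrays of type 2 determine every other $e_a$ and their own perturbations, and impose nothing else.
- The perturbation of the two arrays of an edge $ab$ is then determined up to a rotation about the line through $\mathbf s^a$ and $\mathbf s^b$.
- In condition (13) for the array of type 3, this rotation changes only $l_{yw}$. It does so at a rate proportional to $\det[\mathbf s^b-\mathbf s^a,\mathbf s^y-\mathbf s^a,\mathbf s^w-\mathbf s^a]\ne0$. So (13) fixes the rotation and imposes nothing else.

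Hence $\dim\mathcal K$ exceeds the dimension of the space of infinitesimal motions by two. This proves the equivalence.

The same uniqueness shows that every null vector with all $\mathbf V_i=\mathbf 0$ and all $\dot{\mathbf s}^k=\mathbf 0$ has equal clock errors. By the proof of Theorem 5(i), this gives $\lambda\ge2$. Separating an array of type 3 from the rest gives $\lambda\le3$. ∎
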